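# Can Linear Programming Find the Relevant Features that Greedy Misses? — Lower Bounds and a Fourier-based Limit Law —

Claude

*Autonomous unpublished manuscript*

## Abstract

Inferring the relevant attributes of a Boolean concept from examples is a Set Cover problem. Arpe and Reischuk analyzed the greedy algorithm for it in terms of the Fourier spectrum. We ask whether the linear programming relaxation of the same instance reaches further.

Fix a concept with $d$ relevant attributes among $n\to\infty$, and draw $m$ uniform examples. Call an attribute *accessible* if it can be reached through nonzero Fourier coefficients that bring in one new attribute at a time. For $d\ge3$ and $m$ between $n^4$ and quasi-polynomial in $n$, we prove that with high probability, every optimal fractional cover gives each accessible attribute weight $\Theta((n\log m)^{-1/2})$, with a constant that we determine. Every other attribute gets at most $n^{-5/8+o(1)}$. Thus the heavy coordinates of the linear program are exactly the relevant attributes found greedily.

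For $m=o(\sqrt n)$ and random tie-breaking, all inaccessible relevant attributes get weight zero with high probability, and an example shows that the exponent $1/2$ is optimal. For $d\ge3$, the relevant attributes themselves become the optimal solution only at $m=2^{(1-H(1/d)+o(1))n/2}$, where $H$ is the binary entropy.

**Keywords:** learning relevant features, linear programming relaxations, random linear programs, Fourier spectrum

## 1 Introduction

There are two standard approaches to Set Cover. One repeatedly picks the set that covers the most new elements. The other solves the linear programming relaxation. Their worst-case guarantees are closely linked (see Lovász [15]), but on structured inputs the relaxation has an apparent advantage: it weighs all sets simultaneously and might notice sets that are useful only in combination.

Feature selection is a natural test of this advantage. A concept $f:\{0,1\}^n\to\{0,1\}$ depends on $d$ of its variables, and $m$ uniformly distributed examples are given. A variable covers a pair of examples with different labels if the two examples differ in that variable. The greedy algorithm for this instance, called Greedy, was proposed by Almuallim and Dietterich [4]. Akutsu, Miyano, and Kuhara [3] and Fukagawa and Akutsu [12] analyzed it for special concept classes.

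Arpe and Reischuk [5] tied its success to a spectral property, *Fourier-accessibility*. Greedy finds the accessible variables from logarithmically many examples, and more examples do not help it to single out the others. (Their definition needs an adjustment, explained in Section 2.) We investigate how far this result improves if Greedy is replaced by the relaxation.

Our main result describes the optimal fractional covers for every fixed concept with $d\ge3$, when $n^4\le m\le\exp((\ln n)^{O(1)})$. With high probability, an accessible variable $x_i$ receives weight
$$(\theta_i^*+o(1))\sqrt{\frac{2}{n\ln(m^2/n)}},\qquad\theta_i^*>0,$$
where $\theta^*$ minimizes an explicit convex function of the squared Fourier coefficients. Every other variable, relevant or not, receives at most $n^{-5/8+o(1)}$. Keeping the variables of weight above $n^{-3/5}$ therefore returns exactly the accessible ones. In this range, a single linear program reproduces all adaptive rounds of Greedy and, at leading order, finds nothing more.

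We complement this with lower bounds for small and for very large samples. For every concept and every $m$, the relaxation with random tie-breaking uses an inaccessible relevant variable with probability at most $dm^2/(4(n-d+1))$. The resulting barrier at $m\approx\sqrt n$ is tight up to logarithmic factors: $\sqrt n\ln^3n$ examples let the relaxation recover $x_1\oplus x_2$ exactly, although Greedy fails on this concept. For every fixed concept with $d\ge3$, exact recovery needs exponentially many examples, and we determine the exponent.

Spectral conditions of this type govern other sequential learners as well. They appear in the work of Abbe, Boix-Adserà, and Misiakiewicz [1] on gradient descent and of Tan, Klusowski, and Balasubramanian [19] on greedy regression trees. Liu and Ruan [14] also optimize feature weights over pairs of examples, but use a nonconvex objective and several rounds of reweighting.

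The closest work on random linear programs concerns independent entries without planted structure. Arpino, Dmitriev, and Grometto [6] determine the value of random covering programs up to constant factors. Bakhshi, Ostrowski, and Tikhomirov [8] obtain the leading term of the value for centered subgaussian constraints; see also [2, 11]. In our setting the constraints are dependent, and the relevant variables change the centered value only by a relative amount $O(1/\ln m)$, so they do not appear in the leading term. We compare solutions with relative accuracy $n^{-1/4+o(1)}$, which is enough to locate individual coordinates of the optimum. We know of no earlier result of this kind for the feature selection relaxation.

Section 2 fixes terminology, and Section 3 introduces the relaxation. Section 4 contains the two lemmas behind the main result. The theorems are stated and proved in Section 5, and Section 6 lists what remains open.

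## 2 Preliminaries

We identify variables with their indices. The concept $f$ is nonconstant, and its set of relevant variables is $\mathrm{rel}(f)=[d]$. A *sample* $S$ consists of $m$ independent examples $(x^k,f(x^k))$ with $x^k$ uniform in $\{0,1\}^n$. Put $\chi_I(x)=(-1)^{\sum_{i\in I}x_i}$, $\hat f(I)=\mathbb E[f\chi_I]$, and $\mathrm{Var}(f)=\Pr[f=0]\Pr[f=1]$.

In asymptotic statements, $f$ is a fixed function of its $d$ relevant variables and $n\to\infty$. Constants may depend on $f$. *High probability* means $1-o(1)$, and *overwhelming probability* means $1-n^{-\omega(1)}$. Unmarked norms are Euclidean norms or the corresponding operator norms.

**Definition 2.1 (accessible).** A set $A\subseteq[n]$ is *closed* if no $I$ with $\hat f(I)\ne0$ satisfies $|I\setminus A|=1$. Intersections of closed sets are closed, so there is a smallest closed set $\mathrm{acc}(f)\subseteq[d]$. Its members are *accessible*. The concept is *Fourier-accessible* if $\mathrm{acc}(f)=\mathrm{rel}(f)$.

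This is the merged-staircase property of [1]. The definition in [5] asks instead for a chain of sets with nonzero coefficients, each obtained from its predecessor by adding one variable. The two notions differ. With $z_i=(-1)^{x_i}$, consider
$$(-1)^{f}=\tfrac12(1+z_1)z_2z_3z_4z_5+\tfrac14(1-z_1)(z_3+z_4+z_2z_3-z_2z_4).$$
The sets $\{3\},\{4\},\{2,3\},\{1,3\},\{2,3,4,5\}$ show that $\mathrm{acc}(f)=[5]$. No chain reaches $x_5$, because the coefficients at $\{2,3,4\}$ and $\{1,2,3,4\}$ vanish.

Definition 2.1 is the one that describes Greedy. By Lemmas 4.1 and 4.2 of [5], after a set $A$ has been selected, the advantage of $x_i$ over an irrelevant variable has leading term
$$2^{-|A|-1}m^2\sum_{I\subseteq A}\hat f(I\cup\{i\})^2 .$$
Hence Greedy begins by selecting $\mathrm{acc}(f)$, and it succeeds on the example above. The negative argument of [5] also requires the accessible variables to form a closed set. None of our proofs depends on these facts about Greedy.

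Besides the textbook inequalities in [9], we use the following results. Let $Q$ be the upper tail function of the standard normal distribution.

**Fact 2.1 (Cramér; see [18, Chapter VIII]).** If $u$ is uniform in $\{\pm1\}^N$ and $1\le a\le N^{1/6}$, then $\Pr[\langle\mathbf 1,u\rangle\ge a\sqrt N]=Q(a)(1+O(a^3/\sqrt N))$.

**Fact 2.2 (Poisson approximation [7, Theorem 2]).** Let $(X_a)$ be finitely many indicators. Suppose that each $X_a$ is independent of $(X_b)_{b\notin B_a}$, where $a\in B_a$. Then the total variation distance between $(X_a)$ and independent Poisson variables with the same means is
$$O\Big(\sum_a\sum_{b\in B_a}\mathbb EX_a\,\mathbb EX_b+\sum_a\sum_{b\in B_a\setminus\{a\}}\mathbb E[X_aX_b]\Big).$$

**Fact 2.3 (matrix Chernoff bound [20]).** Let $X$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $L$, and let $\|\mathbb EX\|\le\mu$. Then $\Pr[\|X\|\ge a]\le N(e\mu/a)^{a/L}$ for $a\ge e\mu$.

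**Fact 2.4 ([9, Theorem 5.3]).** Let $F:\{\pm1\}^k\to\mathbb R$ satisfy $\sum_i(F(z)-F(z^{(i)}))^2\le L$ for all $z$, where $z^{(i)}$ is $z$ with entry $i$ negated. For uniform $z$ and $a>0$, we have $\Pr[|F-\mathbb EF|>a]\le2e^{-a^2/L}$.

**Fact 2.5 ([17, Theorem 9.23]).** For large $a$, a polynomial of degree at most four in independent uniform signs deviates from its mean by more than $a$ standard deviations with probability $e^{-\Omega(\sqrt a)}$.

## 3 The Set Cover Instance and its Relaxation

Let $E$ be the set of *edges* $\{k,\ell\}$ with $f(x^k)\ne f(x^\ell)$. For $e=\{k,\ell\}$, put $c_i(e)=x_i^k\oplus x_i^\ell$ and $s_i(e)=1-2c_i(e)$. The relaxation is
$$\mathrm{LP}(S):\qquad\text{minimize }\sum_{i=1}^nw_i\quad\text{subject to}\quad w\ge0,\quad\langle w,c(e)\rangle\ge1\ \text{ for all }e\in E.$$
The indicator vector of $\mathrm{rel}(f)$ is always feasible. We call $\mathrm{LP}(S)$ *exact* if this vector is its unique optimal solution.

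For a probability vector $\omega\in\mathbb R^n$, let $\mathrm{val}(\omega)=\max_{e\in E}\langle\omega,s(e)\rangle$.

**Lemma 3.1.** *If $E\ne\emptyset$, the optimal solutions of $\mathrm{LP}(S)$ are the vectors $2\omega/(1-\mathrm{val}(\omega))$, where $\omega$ minimizes $\mathrm{val}$.*

*Proof.* For $W>0$, the vector $W\omega$ is feasible if and only if $W(1-\mathrm{val}(\omega))/2\ge1$. □

For each $i\in[d]$, fix two assignments to the relevant variables that differ only in $x_i$ and have different labels. Let $A_i$ and $B_i$ be the sets of examples that carry these assignments. We regard $A_i\times B_i$ as a set of edges. If $m\to\infty$, then with high probability all $A_i$ and $B_i$ have size $(1+o(1))2^{-d}m$.

**Lemma 3.2.** *Suppose that for each $i\in[d]$ there is a probability distribution on $A_i\times B_i$ under which $p_{ij}=\Pr[c_j(e)=1]$ is less than $1/d$ for all $j>d$. Then $\mathrm{LP}(S)$ is exact.*

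*Proof.* Averaging constraints gives $w_i+\sum_{j>d}p_{ij}w_j\ge1$ for every feasible $w$. Summing over $i$ shows that the cost is at least $d$. Equality forces $w_j=0$ for $j>d$, and then $w_i=1$ for $i\le d$. □

## 4 Two Key Lemmas

In this section $d\ge3$. Fix an irrelevant variable $j$, and let $J=[d]\cup\{j\}$ and $N=n-d-1$. Including $j$ will allow us to bound its weight too. We split $s(e)$ into the *type* $\tau(e)\in\{\pm1\}^J$ and the *free part* $u(e)\in\{\pm1\}^N$. For $\theta\in\mathbb R^J$, let $\bar\theta$ agree with $\theta$ on $\mathrm{acc}(f)$ and vanish elsewhere.

The first lemma solves a convex problem of fixed dimension. The second shows that this problem is what remains of $\mathrm{LP}(S)$ once the weights outside $J$ have been optimized.

### 4.1 The Limit Problem

Let $\nu$ be the distribution of the type of a pair formed by independent uniform elements of $f^{-1}(0)$ and $f^{-1}(1)$. For $\emptyset\ne I\subseteq J$,
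$$\mathbb E_\nu\prod_{i\in I}\tau_i=\mathbb E[\chi_I\mid f=0]\cdot\mathbb E[\chi_I\mid f=1]=-\frac{\hat f(I)^2}{\mathrm{Var}(f)}.\tag{1}$$
The moment generating function of $\nu$ is therefore
$$\Psi(\theta)=\mathbb E_\nu e^{\langle\theta,\tau\rangle}=\prod_{i\in J}\cosh\theta_i\cdot\Big(1-\sum_{I\ne\emptyset}\frac{\hat f(I)^2}{\mathrm{Var}(f)}\prod_{i\in I}\tanh\theta_i\Big).\tag{2}$$

**Lemma 4.1.** *Let $d\ge3$.*

*(a) The matrix $\mathbb E_\nu[\tau\tau^{\mathsf T}]$ is positive definite, and $\mathbb E_\nu[\tau_i\mid\tau_{\mathrm{acc}(f)}]=0$ for all $i\in J\setminus\mathrm{acc}(f)$.*

*(b) $\Psi$ has a unique minimizer $\theta^*$ on $[0,\infty)^J$, and $\theta_i^*>0$ if and only if $i\in\mathrm{acc}(f)$.*

*Proof.* (a) For each $i\in[d]$, the support of $\nu$ contains the vector $\tau^{(i)}$ whose only negative entry is at $i$. The support is also invariant under negating entry $j$. Restricted to $[d]$, the vectors $\tau^{(i)}$ form a matrix with eigenvalues $d-2$ and $-2$. Hence the support spans $\mathbb R^J$, which gives the first claim. The second follows from (1), since $\hat f(I\cup\{i\})=0$ for all $I\subseteq\mathrm{acc}(f)$.

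(b) By (a), $\Psi$ is strictly convex. If $\theta\ge0$ and $\theta_i$ is the smallest of $\theta_1,\dots,\theta_d$, then
$$\langle\theta,\tau^{(i)}\rangle=\|\theta\|_1-2\theta_i\ge\|\theta\|_1/3.\tag{3}$$
So $\Psi$ tends to infinity on the orthant and has a unique minimizer there. By (a) and Jensen's inequality, $\Psi(\bar\theta)\le\Psi(\theta)$. Thus the support $A$ of $\theta^*$ lies in $\mathrm{acc}(f)$.

For $i\notin A$, differentiating (2) gives
$$\partial_i\Psi(\theta^*)=-\prod_{k\in A}\cosh\theta_k^*\cdot\sum_{I\subseteq A}\frac{\hat f(I\cup\{i\})^2}{\mathrm{Var}(f)}\prod_{k\in I}\tanh\theta_k^* .$$
At a minimizer this derivative is nonnegative, so every coefficient in the sum vanishes. Hence $A$ is closed and contains $\mathrm{acc}(f)$. □

The entries of $\theta^*$ do not depend on the choice of $j$.

### 4.2 Eliminating the Other Variables

Assume that, for a constant $C$,
$$n^4\le m\le\exp((\ln n)^C).\tag{4}$$
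Put $\lambda=\mathrm{Var}(f)m^2$, define $\xi$ by $\lambda Q(\xi)=n$, and let $\beta=\xi\sqrt N$. Then $\xi^2=(2+o(1))\ln(m^2/n)$. In particular, $\xi=n^{o(1)}$ and $\xi^2\ge13\ln n$ for large $n$. Define the *height* of a free part and the set of admissible perturbations by
$$h(u)=\frac\beta N\langle\mathbf 1,u\rangle-\xi^2,\qquad V=\Big\{v\in\mathbb R^N:\ \langle\mathbf 1,v\rangle=0,\ v\ge-\frac\beta N\mathbf 1\Big\}.$$
The vectors $\frac\beta N\mathbf 1+v$ with $v\in V$ are the nonnegative weight vectors of total mass $\beta$. We study the random convex function
$$G(\theta)=\min_{v\in V}\max_{e\in E}\big(h(u(e))+\langle\theta,\tau(e)\rangle+\langle v,u(e)\rangle\big)$$
on the box $\Theta=[0,1+\|\theta^*\|_\infty]^J$.

**Lemma 4.2.** *Let $d\ge3$ and assume (4). There are a constant $c>0$ and, for large $n$, nonrandom functions $g=g_{n,m}$ on $\Theta$ with the following properties.*

*(a) $g(\theta)-g(0)\to\ln\Psi(\theta)$ uniformly on $\Theta$.*

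*(b) $g(\theta)\ge g(\bar\theta)+c\|\theta-\bar\theta\|^2$ on $\Theta$.*

*(c) For each fixed $\varepsilon>0$, with probability $1-O(n^{-3/2})$, all $\theta\in\Theta$ satisfy $|G(\theta)-g(\theta)|\le n^{-1/4+\varepsilon}$ and $|G(\theta)|=O(\ln\ln n)$.*

Only the $n^{1+o(1)}$ highest edges will matter. Their heights have a nearly exponential distribution, so adding $\langle\theta,\tau(e)\rangle$ to them nearly translates their sorted sequence by $\ln\Psi(\theta)$. We show that $G$ is essentially a function of this sequence. That function never has to be computed.

The proof takes the rest of this section and uses the parameters
$$K=(\ln n)^{2/3},\qquad M=\lceil ne^K\rceil,\qquad R=20\ln\ln n,\qquad\sigma=\frac{\ln^2n}{\sqrt n}.$$

### 4.3 The Function $g$

Let $T(a)=\lambda Q(\xi+a/\xi)$ and $T_\theta(a)=\mathbb E_\nu T(a-\langle\theta,\tau\rangle)$. The asymptotics of the normal tail give, uniformly for $|a|\le2\ln n$,
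$$-\frac{T'(a)}{T(a)}=1+\frac a{\xi^2}+o(1),\qquad\frac{T''(a)}{T(a)}=\Big(1+\frac a{\xi^2}\Big)^2+o(1).\tag{5}$$
Both ratios lie in $[1/2,2]$. Define $t^\theta\in\mathbb R^M$ by $T_\theta(t_r^\theta)=r$ for $r\in[M]$.

**Claim 4.3.** *Uniformly for $\theta,\theta'\in\Theta$ and $r\in[M]$:*

*(a) $|t_r^\theta-t_r^{\theta'}|\le\|\theta-\theta'\|_1$.*

*(b) $t_r^\theta\le\max\{\ln(n/r),0\}+O(1)$.*

*(c) If $r\ge ne^{-K}$, then $t_r^0=(1+o(1))\ln(n/r)$ and $t_r^\theta=t_r^0+\ln\Psi(\theta)+o(1)$.*

*(d) $t_r^\theta\ge t_r^{\bar\theta}+c\|\theta-\bar\theta\|^2$ for a constant $c>0$.*

*Proof.* Part (a) holds because $T$ is decreasing. We have $T(0)=n$, and the inequality $-Q'(y)\ge yQ(y)$ gives $-T'/T\ge1$ on $[0,\infty)$. This proves (b) for $\theta=0$, and (a) extends it to all $\theta$.

On $[-3K,3K]$, (5) gives $-T'/T=1+o(1)$. This yields the first half of (c). It also shows that $T_\theta(t_r^0+b)=(1+o(1))\,r\,\Psi(\theta)e^{-b}$ for bounded $b$, which yields the second half.

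For (d), let $a=t_r^{\bar\theta}$. By (b), (c), and monotonicity in $r$, (5) applies within any bounded distance of $a$. There, $T''$ and $|T'|$ are both of order $T(a)$. By Lemma 4.1(a), the variable $X=\langle\theta-\bar\theta,\tau\rangle$ has conditional mean zero given $\tau_{\mathrm{acc}(f)}$, and $\mathbb EX^2=\Omega(\|\theta-\bar\theta\|^2)$. Taylor's formula in $X$ therefore gives
$$T_\theta(a)-r\ge c_1T(a)\|\theta-\bar\theta\|^2$$
with a constant $c_1>0$. Since $|T_\theta'|=O(T(a))$ between $a$ and $t_r^\theta$, the claim follows. □

Let $\Delta$ be the probability simplex in $\mathbb R^M$. For $t\in\mathbb R^M$ and an $M\times N$ matrix $Z$, put
$$\Gamma(t,Z)=\min_{v\in V,\ \|v\|\le R}\ \ \max_{\pi\in\Delta,\ \|\pi\|\le\sigma}\ \langle\pi,t+Zv\rangle .$$
From now on $Z$ is uniform in $\{\pm1\}^{M\times N}$. We define
$$g(\theta)=\mathbb E\,\Gamma(t^\theta,Z).$$

*Proof of Lemma 4.2(a) and (b).* As a function of $t$, $\Gamma$ is monotone and $\sigma$-Lipschitz, and $\Gamma(t+b\mathbf 1,Z)=\Gamma(t,Z)+b$. So (b) follows from Claim 4.3(d). Part (a) follows from Claim 4.3(a) and (c), because the coordinates $r<ne^{-K}$ contribute an error of $O(\sigma\sqrt{ne^{-K}})=o(1)$. □

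By Claim 4.3(a), $g$ is also 1-Lipschitz for the $\ell_1$ norm. Next we record three properties of $Z$. The first two are standard estimates of the kind used in the small-ball method (cf. [16]).

**Claim 4.4.** *There is an integer constant $C_0$ such that, for each $\theta\in\Theta$, the following hold with overwhelming probability, uniformly in $\theta$.*

*(a) $\|Z^{\mathsf T}\pi\|_1/N\ge\|\pi\|/\sqrt2-O(\ln n/\sqrt n)$ for all $\pi\in\Delta$.*

*(b) For every $v\in\mathbb R^N$, at least $N$ of the first $C_0N$ entries of $Zv$ are at least $\|v\|/2$.*

*(c) $|\Gamma(t^\theta,Z)-g(\theta)|\le n^{-1/4+o(1)}$.*

*Proof.* (a) By Khintchine's inequality, the left side has mean at least $\|\pi\|/\sqrt2$. By symmetrization and contraction, its largest shortfall below the mean, over $\pi\in\Delta$, has expectation $O(\sqrt{\ln M/N})$. Changing one column changes this shortfall by at most $1/N$. The bounded differences inequality completes the argument.

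(b) For fixed $v$, the Paley–Zygmund inequality and symmetry show that each entry is at least $\|v\|/2$ with probability at least $3/32$. Halfspaces have VC dimension $N+1$. For large $C_0$, the empirical frequencies of all halfspaces among $C_0N$ rows are therefore accurate to $1/32$ with probability $1-e^{-\Omega(N)}$. Take also $C_0\ge16$.

(c) Substitute $p=\pi/\sigma$ and $q=v/R$. These vectors range over compact convex subsets of unit balls. Let $F(Z)$ be the min-max value of
$$\langle p,t^\theta\rangle/R+\langle p,Zq\rangle+\rho(\|q\|^2-\|p\|^2),\qquad\rho=M^{1/4}.$$
Then $|F-\Gamma/(\sigma R)|\le\rho$. Let $(p,q)$ be the saddle point. Replacing $p$ by $p'$ lowers the payoff by at least $\rho\|p'-p\|^2$. Keeping $q$ fixed, we see that negating the entry $(r,i)$ of $Z$ increases $F$ by at most
$$2|p_rq_i|+\max_{b\ge0}(2b|q_i|-\rho b^2)=2|p_rq_i|+q_i^2/\rho .$$
By the symmetric argument, it decreases $F$ by at most $2|p_rq_i|+p_r^2/\rho$. The squares of these changes sum to at most $3(4+M/\rho^2+N/\rho^2)=O(\sqrt M)$. Fact 2.4 gives $|F-\mathbb EF|\le M^{1/4}\ln n$ with overwhelming probability. Multiplying by $\sigma R$ proves (c). □

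### 4.4 Proof of Lemma 4.2(c)

For uniform $u$ and fixed $v\perp\mathbf 1$, the inequality $\cosh b\le e^{b^2/2}$ and the definition of $\xi$ give
$$\mathbb E\,e^{h(u)+\langle v,u\rangle}\le e^{-\xi^2/2+\|v\|^2/2},\qquad|E|\,e^{-\xi^2/2}=O(n\xi).\tag{6}$$

**Step 1: Passing to independent edges.** Condition on the values of the variables in $J$ in all examples. Since $m\ge n^4$, with overwhelming probability each type $\tau$ is carried by $(1+O(1/n))\lambda\nu(\tau)$ edges. Assume that this holds.

Call $e$ *critical* if $h(u(e))\ge-2K$. By Fact 2.1 and (5), an edge is critical with probability $p_0=n^{1+o(1)}/m^2$. Let $\mathcal C$ be the set of pairs $(e,u(e))$ with $e$ critical.

The free parts are uniform and pairwise independent. Moreover, $u(e)$ is independent of the family of free parts of all edges disjoint from $e$. Apply Fact 2.2 to the indicators of the events $u(e)=u$ with $h(u)\ge-2K$, taking as neighbors the indicators whose edges meet $e$. The error is
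$$O(m^3p_0^2)\le n^{-2+o(1)}.$$
The same approximation holds in the *independent model*, in which all $u(e)$ are independent and uniform. So the laws of $\mathcal C$ in the two models are within total variation distance $n^{-2+o(1)}$. Also, the critical edges form a matching except with probability $O(m^3p_0^2)$.

In Steps 2–4 we work in the independent model with a fixed $\theta\in\Theta$. All assertions there hold with overwhelming probability, uniformly in $\theta$.

**Step 2: The highest edges.** Put $t(e)=h(u(e))+\langle\theta,\tau(e)\rangle$. List the critical edges as $e_1,e_2,\dots$ by decreasing $t(e)$, breaking ties by a fixed order on $E$. Let $t=(t(e_r))_{r\le M}$.

For $-\frac32K\le a\le\frac32\ln n$, all edges with $t(e)\ge a$ are critical. Their number is a sum of independent indicators, with mean $(1+O(\xi^3/\sqrt n))T_\theta(a)$ by Fact 2.1. For $\ln^3n\le r\le M$, let
$$\delta_r=\frac{\ln n}{\sqrt r}+\frac{\xi^4}{\sqrt n}=o(1).$$
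By (5), the mean is at most $(1-\delta_r/3)r$ at $a=t_r^\theta+\delta_r$, and at least $(1+\delta_r/3)r$ at $a=t_r^\theta-\delta_r$. Since $\delta_r^2r\ge\ln^2n$, Chernoff's bound shows that there are at least $M$ critical edges and that $|t_r-t_r^\theta|\le\delta_r$ for these $r$.

By (6) and Markov's inequality, $t_1\le\ln^2n$. Thus $|t_r-t_r^\theta|=O(\ln^2n)$ for $r<\ln^3n$. With Claim 4.3(c), we obtain
$$\|t-t^\theta\|\le n^{o(1)},\qquad t_1\le\ln^2n,\qquad t_{C_0N}\ge-O(1),\qquad t_M\le-K/2.\tag{7}$$

**Step 3: Coupling with a uniform matrix.** Condition on all heights. The matrix $Y$ with rows $u(e_1),\dots,u(e_M)$ has independent rows. Each row is uniform subject to a prescribed sum of size at most $n^{1/2+o(1)}$.

Generate each row of $Y$ by ordering the $N$ positions at random and placing the positive entries first. Generate the same row of $Z$ from the same order, using an independent $\mathrm{Bin}(N,1/2)$ number of positive entries. Then $Z$ is uniform, and its row sums are at most $\sqrt N\ln n$ in absolute value.

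Condition on these sums as well. The rows $D_r$ of $Y-Z$ are independent, have exchangeable coordinates, and satisfy $\|D_r\|^2\le L$ with $L=n^{1/2+o(1)}$. Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$. By exchangeability, $\mathbb E[PD_rD_r^{\mathsf T}P]$ is a multiple of $P$, so its norm is at most $L/(N-1)$. Fact 2.3 with $\mu=ML/(N-1)$ and $a=\mu\ln^2n$ gives
$$\eta:=\|(Y-Z)P\|\le n^{1/4+o(1)}.\tag{8}$$

**Step 4: Both optimal strategies are short.** Let
$$G^\circ=\min_{v\in V}\max_{\pi\in\Delta}\langle\pi,t+Yv\rangle,$$
and let $(v^\circ,\pi^\circ)$ be a saddle point, chosen from $(t,Y)$ by a fixed rule.

Apply Claim 4.4(b) to $v^\circ$. By (8), on one of the $N$ rows it provides, the entry of $(Y-Z)v^\circ$ has absolute value at most $\eta\|v^\circ\|/\sqrt N\le\|v^\circ\|/4$. Hence (7) gives
$$G^\circ\ge\|v^\circ\|/4-O(1).\tag{9}$$

Put $q=Y^{\mathsf T}\pi^\circ$, and let $\bar q$ be the mean of its entries. Minimizing over $V$ against $\pi^\circ$ shows that
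$$G^\circ=\langle\pi^\circ,t\rangle-\beta(\bar q-\min_iq_i).\tag{10}$$
By (7), (9), and (10),
$$\frac{\|Pq\|_1}N\le2(\bar q-\min_iq_i)=O\Big(\frac{\ln^2n}\beta\Big)=O\Big(\frac{\ln^{3/2}n}{\sqrt n}\Big).$$
By (8) and the bound on the row sums of $Z$,
$$\frac{\|Z^{\mathsf T}\pi^\circ\|_1}N\le\frac{\|Pq\|_1}N+\frac{\eta\|\pi^\circ\|}{\sqrt N}+\frac{\ln n}{\sqrt N}.$$
Since $\eta=o(\sqrt N)$, Claim 4.4(a) now yields $\|\pi^\circ\|=O(\ln^{3/2}n/\sqrt n)\le\sigma$.

This in turn bounds $G^\circ$ from above. Let $b=4\ln\ln n$. Claim 4.3(b) gives $\sum_r(t_r^\theta-b)_+^2=O(ne^{-b})=O(\sigma^{-2})$. By (10), (7), and Cauchy–Schwarz,
$$G^\circ\le\langle\pi^\circ,t\rangle\le b+\sigma\|(t^\theta-b\mathbf 1)_+\|+\sigma\|t-t^\theta\|=b+O(1).$$
Together with (9), this shows that $\|v^\circ\|\le R$ and $|G^\circ|\le R$.

The saddle point thus lies in the smaller strategy sets that define $\Gamma$, so $G^\circ=\Gamma(t,Y)$. Replacing $(t,Y)$ by $(t^\theta,Z)$ changes $\Gamma$ by at most $\sigma(\|t-t^\theta\|+\eta R)$. By Claim 4.4(c), we conclude that
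$$t_M\le-K/2,\qquad\|v^\circ\|\le R,\qquad|G^\circ|\le R,\qquad|G^\circ-g(\theta)|\le\tfrac12n^{-1/4+\varepsilon}.\tag{11}$$

Take a grid in $\Theta$ with mesh at most $1/n$ and polynomially many points. The event that there are at least $M$ critical edges and (11) holds at every grid point depends only on $\mathcal C$. By Step 1, it has probability at least $1-n^{-2+o(1)}$ for the actual sample.

**Step 5: The other edges do not matter.** Return to the actual sample and fix a grid point $\theta$. Clearly $G(\theta)\ge G^\circ$. Suppose that (11) holds and the inequality is strict. Then some edge $e\notin\{e_1,\dots,e_M\}$ satisfies
$$t(e)+\langle v^\circ,u(e)\rangle>G^\circ\ge-K/4.$$
Such an edge has $t(e)\le-K/2$, whether or not it is critical. Hence $\langle v^\circ,u(e)\rangle\ge K/4$. With $\kappa=\sqrt{\ln n}$, it follows that $v=v^\circ$ satisfies
$$h(u(e))+\kappa\langle v,u(e)\rangle\ge\kappa K/5.\tag{12}$$
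For a fixed $v\perp\mathbf 1$ with $\|v\|\le R$, (6) bounds the probability of (12) by
$$\exp\big(-\xi^2/2+\kappa^2R^2/2-\kappa K/5\big)=e^{-\xi^2/2}\,n^{-\omega(1)},$$
because $\kappa K=(\ln n)^{7/6}$.

It remains to remove the dependence between $v^\circ$ and $u(e)$. Fix $e=\{k,\ell\}$. Let $v^0$ be the vector obtained by the rules of Steps 2 and 4 from the edges that avoid $\ell$. For each other edge $\{k',\ell\}$, let $v^{k'}$ be the vector obtained from this edge together with all edges that avoid both $k'$ and $\ell$. Replace any of these vectors by $0$ if it is undefined or longer than $R$.

The vector $v^0$ is independent of $u(e)$. So is the pair $(v^{k'},u(\{k',\ell\}))$. Indeed, flipping the same uniformly random set of positions outside $J$ in $x^{k'}$ and $x^\ell$ preserves this pair and the law of the sample, and it makes $u(e)$ uniform.

Suppose that the critical edges form a matching, that (11) holds, and that $e\notin\{e_1,\dots,e_M\}$. If no critical edge other than $e$ contains $\ell$, then $v^\circ=v^0$. Otherwise, $v^\circ=v^{k'}$ for the critical edge $\{k',\ell\}$. Summing over $e$ and $k'$ and using (6), we find that (12) occurs under these conditions with probability at most
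$$|E|(1+mp_0)\,e^{-\xi^2/2}\,n^{-\omega(1)}=n^{-\omega(1)}.$$

Thus, with probability at least $1-n^{-2+o(1)}$, both (11) and $G(\theta)=G^\circ$ hold at all grid points. Since $G$ and $g$ are 1-Lipschitz for the $\ell_1$ norm, the estimates extend to $\Theta$. □

## 5 Analysis of the Relaxation

### 5.1 For Large Samples, the Heavy Variables are the Accessible Ones

**Theorem 5.1.** *Fix a concept $f$ with $d\ge3$ relevant variables and constants $C,\varepsilon>0$. Let $S$ be a uniform sample of size $n^4\le m\le\exp((\ln n)^C)$, and let $\theta^*$ minimize (2) on the nonnegative orthant. With high probability, every optimal solution $w$ of $\mathrm{LP}(S)$ satisfies*
$$\Big|\,w_i\sqrt{\tfrac12n\ln(m^2/n)}-\theta_i^*\Big|\le\varepsilon\quad\text{for all }i\in\mathrm{acc}(f),$$
$$w_i\le n^{-5/8+\varepsilon}\quad\text{for all }i\in[n]\setminus\mathrm{acc}(f).$$
*In particular, $\{i:w_i>n^{-3/5}\}=\mathrm{acc}(f)$ with high probability. This set is $\mathrm{rel}(f)$ if and only if $f$ is Fourier-accessible.*

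*Proof.* We may assume $\varepsilon<1/4$. Fix $j>d$ and use the notation of Section 4. Assume that the event of Lemma 4.2(c) holds and that all types in the support of $\nu$ occur. This has probability $1-O(n^{-3/2})$.

A probability vector $\omega$ that is not supported on $J$ has a unique representation
$$\omega=\frac{(\theta,\ \frac\beta N\mathbf 1+v)}{\beta+\|\theta\|_1},\qquad\theta\in[0,\infty)^J,\quad v\in V.$$
For given $\theta$, the least value of $\mathrm{val}(\omega)$ is
$$\Phi(\theta)=\frac{\xi^2+G(\theta)}{\beta+\|\theta\|_1}.$$
We have $\Phi(0)=o(1)$, whereas (3) gives $\mathrm{val}(\omega)\ge1/3$ for $\omega$ supported on $J$. By Lemma 3.1, every optimal $w$ therefore corresponds to a minimizer $\theta'$ of $\Phi$.

Uniformly on $\Theta$, Lemma 4.2(c) gives
$$\beta\,\Phi(\theta)=\xi^2+g(\theta)+O(n^{-1/4+\varepsilon}).\tag{13}$$
Fix $\delta\in(0,1)$. By Lemmas 4.1(b) and 4.2(a), for large $n$ we have $\Phi(\theta)>\Phi(\theta^*)$ whenever $\theta\ge0$ and $\|\theta-\theta^*\|=\delta$. The set $\{\theta\ge0:\Phi(\theta)\le\Phi(\theta^*)\}$ is convex because $G$ is convex. It contains both $\theta^*$ and $\theta'$, so $\|\theta'-\theta^*\|<\delta$. Hence $\theta'\in\Theta$ and $\theta'=\theta^*+o(1)$.

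Since $\Phi(\theta')\le\Phi(\overline{\theta'})$, (13) and Lemma 4.2(b) show that
$$\|\theta'-\overline{\theta'}\|=O(n^{-1/8+\varepsilon/2}).$$
Finally, $\Phi(\theta')=o(1)$, so Lemma 3.1 gives $w_i=(2+o(1))\theta_i'/\beta$ for $i\in J$. As $\beta=(1+o(1))\sqrt{2n\ln(m^2/n)}$, both estimates hold for all $i\in J$. A union bound over $j$ extends them to $[n]$. The last assertions follow from Lemma 4.1(b) by taking $\varepsilon$ small. □

For example, let $f$ be the majority of three variables. Under $\nu$, one, two, or three relevant variables differ with probabilities $6/16$, $6/16$, and $4/16$. Minimizing $6e^a+6e^{-a}+4e^{-3a}$ gives $\theta_1^*=\theta_2^*=\theta_3^*=\frac12\ln2$.

### 5.2 For Small Samples, Inaccessible Relevant Variables are Not Used at All

To *break ties at random*, draw independent uniform $\gamma_i\in[0,1]$ and choose an optimal solution that minimizes $\sum_i\gamma_iw_i$. Part (a) below is not asymptotic. Its proof applies the sampling argument of Gärtner and Welzl [13] and Calafiore and Campi [10] to the dual program.

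**Theorem 5.2.** *Let $S$ be a uniform sample of size $m$.*

*(a) For all $f$, $n$, and $m$, if ties are broken at random, then the solution of $\mathrm{LP}(S)$ vanishes on $\mathrm{rel}(f)\setminus\mathrm{acc}(f)$ with probability at least*
$$1-\frac{dm^2}{4(n-d+1)}.$$

*(b) If $d=2$ and $m\ge\sqrt n\ln^3n$, then $\mathrm{LP}(S)$ is exact with high probability. This includes $f=x_1\oplus x_2$, for which $\mathrm{acc}(f)=\emptyset$.*

*Proof.* (a) Let $U=\mathrm{rel}(f)\setminus\mathrm{acc}(f)$. Fix $\varepsilon\in(0,1)$ and give variable $i$ the cost $1+\varepsilon\gamma_i$. For $A\subseteq[n]$, consider the program
$$\text{maximize }\sum_e\alpha_e\quad\text{over }\alpha\in[0,2d]^E,\quad\text{subject to }\sum_e\alpha_ec_i(e)\le1+\varepsilon\gamma_i\ \text{ for }i\in A.$$
Let $\alpha^A$ be its optimal solution of least norm. For $A=[n]$ the upper bounds $2d$ are redundant, since every edge is covered by some variable. So in that case the program is the dual of the perturbed relaxation.

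At most $|E|$ indices $i\in A$ satisfy $\alpha^{A\setminus\{i\}}\ne\alpha^A$. To see this, consider the points of the box that have a larger objective value than $\alpha^A$, or the same value and a smaller norm. They form a convex set that contains no feasible point. By Helly's theorem, at most $|E|$ constraints suffice to exclude this set. Deleting any other constraint leaves $\alpha^A$ unchanged.

Put $A=[n]\setminus U$ and fix $i\in U$. Since $\mathrm{acc}(f)$ is closed, $(-1)^{x_i}$ is orthogonal to $\chi_I$ and to $f\chi_I$ for every $I\subseteq\mathrm{acc}(f)$. Thus, given the labels and the accessible variables, the column of $x_i$ is uniform. This column and the $n-d$ irrelevant columns, together with their costs, are therefore exchangeable. It follows that
$$\Pr\big[\alpha^{A\cup\{i\}}\ne\alpha^A\big]\le\frac{\mathbb E|E|}{n-d+1}\le\frac{m^2}{4(n-d+1)}.$$

If none of these events occurs, then $\alpha^A$ satisfies the constraints of all $i\in U$. It almost surely satisfies them strictly, because $\gamma_i$ is continuous and independent of $\alpha^A$ and the sample. Complementary slackness then forces $w_i=0$ for all $i\in U$ in every optimum of the perturbed relaxation. The solution chosen by random tie-breaking is such an optimum for all sufficiently small $\varepsilon$. Letting $\varepsilon\to0$ and applying Fatou's lemma proves (a).

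(b) For $i\in\{1,2\}$, keep $\mu=\lceil\sqrt n\ln^3n/5\rceil$ examples from each of $A_i$ and $B_i$, chosen independently of the irrelevant variables. Let $b=\sqrt{4n\ln n}$, and give each of the $\mu^2$ edges between them the weight
$$q(e)=1+\frac1b\sum_{j>2}s_j(e).$$
By Hoeffding's inequality, all these weights are positive with high probability.

For $j>2$, the sum $X_j=\sum_eq(e)s_j(e)$ is a polynomial of degree at most four in independent signs. Its mean is $\mu^2/b$. Its nonconstant monomials are distinct, so its variance is at most $\mu^2(1+n/b^2)\le2\mu^2$. The mean is thus $\Omega(\ln^{5/2}n)$ standard deviations. By Fact 2.5, all $X_j$ are positive with overwhelming probability. After normalizing $q$, this says that $\Pr[c_j(e)=1]<1/2$ for all $j>2$. Lemma 3.2 applies. □

### 5.3 With Three or More Relevant Variables, Exactness Needs Exponentially Many Examples

**Theorem 5.3.** *Fix a concept with $d\ge3$ relevant variables, and let $S$ be a uniform sample of size $m$. Put $c_d=(1-H(1/d))/2$. Each of the following holds with high probability.*

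*(a) If $m\le2^{cn}$ for a constant $c<c_d$, then the value of $\mathrm{LP}(S)$ is less than $d$.*

*(b) If $m\ge2^{cn}$ for a constant $c>c_d$, then $\mathrm{LP}(S)$ is exact.*

*(c) If $\ln^2n\le m\le\exp(n^{1/4})$, then randomized rounding of an optimal solution $w$, which picks $x_i$ with probability $O(w_i\ln m)$, picks no relevant variable.*

*Proof.* (a) Choose $\delta\in(1/d,1/2)$ with $2c<1-H(\delta)$. The probability that some two examples differ in fewer than $\delta(n-d)$ irrelevant variables is at most $m^22^{-(1-H(\delta))(n-d)}=o(1)$. If there is no such pair, equal weights on the irrelevant variables give a feasible solution of cost $1/\delta<d$.

(b) Choose $\delta\in(0,1/d)$ with $2c>1-H(\delta)$. Consider the edges of $A_i\times B_i$ whose endpoints differ in exactly $\lfloor\delta(n-d)\rfloor$ irrelevant variables. Given typical sets $A_i$ and $B_i$, their expected number is $2^{\Omega(n)}$. So is the expected number of those with $c_j(e)=1$, for each $j>d$. Both counts are sums of pairwise independent indicators. By Chebyshev's inequality and a union bound, their ratio is $\delta+o(1)$ for all $j$. Apply Lemma 3.2 to the uniform distribution on these edges.

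(c) Let $\omega$ minimize $\mathrm{val}$. Comparing with equal weights on the irrelevant variables and using Hoeffding's inequality gives $\mathrm{val}(\omega)\le O(\sqrt{\ln m/n})$. In particular, $w\le3\omega$.

Let $\omega_i$ be the smallest of $\omega_1,\dots,\omega_d$. For $j>d$, the average of $s_j(e)$ over $A_i\times B_i$ is a product of two averages of $\Theta(m)$ independent signs. It is therefore $O(\ln n/m)$ in absolute value, simultaneously for all $i$ and $j$. Averaging $\langle\omega,s(e)\rangle$ over these edges and arguing as in (3) gives
$$\mathrm{val}(\omega)\ge\frac13\sum_{k\le d}\omega_k-O\Big(\frac{\ln n}m\Big).$$
Hence $\sum_{k\le d}w_k=O(\sqrt{\ln m/n}+\ln n/m)=o(1/\ln m)$, and (c) follows. □

## 6 Concluding Remarks

### 6.1 Intermediate Sample Sizes

Theorem 5.1 assumes $m\ge n^4$, while Theorem 5.2(a) is informative only for $m=O(\sqrt n)$. The exponent four comes from the Poisson approximation and the union bound over $j$, and we do not claim that it is optimal. Our theorems do not identify the heavy variables between these ranges. It is natural to ask whether the limit law holds for all $m\ge n^{1/2+\varepsilon}$. For $m$ well below $n$, the critical edges contain many cycles, so Step 1 would need a replacement.

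### 6.2 Further Open Problems

In the range of Theorem 5.1, the average weight is about $2/n$, whereas our bound for inaccessible variables is $n^{-5/8+o(1)}$. The theorem therefore leaves open whether much smaller differences between weights reveal some inaccessible relevant variables. The not-all-equal function is a natural first case.

Our limit law also treats $d$ as fixed. A quantitative version would have to control the smallest positive entry of $\theta^*$. It would show how large $n$ must be, in terms of $d$, before the last variables selected by Greedy become heavy in the relaxation.
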